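# Recovering Bisimulation Metrics from Shared Noise via Memory Hidden in Continuous States

Claude

*Autonomous unpublished manuscript*

## Abstract

Entangled bisimulation (Bertran et al., 2022) compares two states by driving both with the same noise. This gives an unbiased learning target, but the resulting distance is only an upper bound on the bisimulation metric, shown to be tight under strong separability assumptions. We determine how tight noise sharing can be. If the transition laws have no atoms, the bisimulation metric equals the infimum of the entangled distances over all reparametrizations of the same model. Smooth reparametrizations suffice for models driven by Gaussian noise. On $B$ states at once, the optimal loss is a factor $2-2/B$ on average and $\Theta(\log B)$ on the worst pair, whatever the horizon or dimension. More generally, independent, identically distributed random maps can imitate every causal coupling. The proof stores memory in the fine detail of the state, masked so that the transition law is unchanged. For finite models the identity can fail completely, and one extra coordinate of white noise restores it.

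## 1 Introduction

Bisimulation metrics measure how differently two states behave, and agents use them to learn representations that ignore distractions (Zhang et al., 2021; Agarwal et al., 2021). Their definition contains an optimal transport problem for every pair of states, which makes them hard to estimate in continuous spaces. Bertran et al. (2022) avoid it by reusing one noise vector for both states. They prove tightness when transitions have independent coordinates and the fixed point is a sum of powers of coordinate differences.

Without such assumptions the bound can be loose. Take $z_+=z/2+\zeta$, with $\zeta$ standard Gaussian and reward $\min(|z|,1)$. The states $1$ and $-1$ are bisimilar, but tied noise puts them at positive distance. Here only the parametrization is at fault: $z_+=z/2+\operatorname{sign}(z)\zeta$, with $\operatorname{sign}(0)=1$, describes the same model and gives distance zero. Can every failure be repaired in this way?

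There is reason to doubt it. An optimal coupling looks at both states before moving them. With shared noise, each copy sees only its own state and fresh noise. It has no clock, no memory and no knowledge of its partner.

In this work we show that these restrictions cost nothing for a pair of states in a continuous model. We also identify exactly what they cost when many pairs must be served at once.

## 2 Related Work

Ferns et al. (2011) developed bisimulation metrics for continuous spaces, and Castro (2020) introduced the on-policy version. The latter is a bicausal transport cost (Moulos, 2021; Calo et al., 2024).

Transport maps attain the same infimum as couplings when the source has no atoms (Pratelli, 2007). The closest result to ours is the adapted version of Beiglböck, Pammer and Schrott (2025): biadapted maps are dense among bicausal couplings under suitable nonatomicity assumptions. Those maps read the whole history of one process to produce the other. Here one memoryless rule must drive all processes at all times. Such rules are the grand couplings studied, for finite chains, by Grimmett and Holmes (2025).

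For a single step, simultaneous coupling goes back to Kleinberg and Tardos (2002). Angel and Spinka (2019) observe an average loss of at most 2, and Li and Anantharam (2019) prove a worst-case loss of $O(\log B)$ for $B$ distributions. Iterating a one-step bound pays its loss at every step. We pay it once.

Several ingredients are borrowed. Expressing iterated transport through tree automorphisms is due to Vershik (2017, a survey). Masking by uniform group elements is in the spirit of Kilian (1988). Signalling through fine digits appears in decentralized control (Sandell and Athans, 1974), and signalling through a hash of a sample appears in steganography (Hopper et al., 2002). Our finite counterexample uses quotients of the cube by codes, as do Khot and Naor (2006) and Karloff et al. (2006).

## 3 Contributions

- We prove that shared-noise samplers of an atomless model approximate every causal coupling. Hence the bisimulation metric is the lower envelope of the entangled distances.
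- We characterize the best guarantee for many pairs by tree approximations of the bisimulation metric. It does not depend on the horizon.
- We construct samplers that serve all states at once, and smooth samplers for reparametrized models.
- We show that atomlessness cannot be dropped.

## 4 Preliminaries

### 4.1 Bisimulation Metrics

Fix a policy, and let $P_z$ be the policy-averaged transition kernel on a standard Borel space $\mathcal Z$. The model is **atomless** if no $P_z$ has an atom. This holds whenever transitions have densities.

States are compared by $G(z,z')=\rho(r(z),r(z'))$, where $r$ is a Borel map into a compact metric space $(\mathcal Y,\rho)$. Bounded expected rewards give $\pi$-bisimulation, and bounded mean actions give the policy similarity metric. For $c\in(0,1)$ put $H=1/(1-c)$. The **bisimulation metric** is the bounded solution of

$$d(z,z')=G(z,z')+c\,\mathcal W_1(P_z,P_{z'};d).\tag{1}$$

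It is the uniform limit of the iterates of (1) from zero. Each iterate is the pullback of a compact metric by a Borel map, so $d$ is Borel and totally bounded.

### 4.2 Entangled Bisimulation

**Definition 4.1.** A **sampler** is a Borel map $F(z,\omega)$, with $\omega$ drawn from a standard probability space, such that $F(z,\omega)\sim P_z$ for every $z$. For i.i.d. $\omega_t$, let $X_0^z=z$ and $X^z_t=F(X^z_{t-1},\omega_t)$. The **entangled distance** is

$$d_F(z,z')=\mathbb E\sum_{t\ge0}c^t\,G(X_t^z,X_t^{z'}).$$

This pseudometric satisfies

$$d_F(z,z')=G(z,z')+c\,\mathbb E\,d_F\big(F(z,\omega),F(z',\omega)\big),$$

so one draw of $\omega$ gives an unbiased target. Bertran et al. take $F$ to be inverse-transform sampling. Changing $F$ does not change the model.

**Definition 4.2.** A **causal coupling** from $z_1,\dots,z_B$ is a process $(\bar X^1_t,\dots,\bar X^B_t)$ with $\bar X^i_0=z_i$ in which each $\bar X^i_{t+1}$ has conditional law $P_{\bar X^i_t}$ given the joint past.

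Iterating (1) shows that $d$ is at most the discounted cost of any causal coupling. In particular, $d\le d_F$. A causal coupling may use unlimited memory and communication, but it can still be imitated.

**Theorem 4.3.** *Let the model be atomless, and let $\bar X$ be a causal coupling from distinct states $z_1,\dots,z_B$. For every Borel map $\alpha$ from $\mathcal Z$ to a finite set, every $T$ and every $\varepsilon>0$, there is a sampler for which the laws of*

$$\big(\alpha(X^{z_i}_t)\big)_{i\le B,\,t\le T}\quad\text{and}\quad\big(\alpha(\bar X^i_t)\big)_{i\le B,\,t\le T}$$

*are within $\varepsilon$ in total variation.*

The guarantees for distances are expressed through trees.

**Definition 4.4.** A **labelled tree** $\mathcal T$ over a finite set $S\subset\mathcal Z$ is a finite tree whose vertices carry labels in $S$, with repetitions allowed. For each $z\in S$, one vertex labelled $z$ is marked. The length of an edge is the $d$-distance between its labels, and $d_{\mathcal T}(z,z')$ is the length of the path between marked vertices. Random labelled trees are taken to have finite support.

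**Theorem 4.5.** *Let the model be atomless and $|S|=B\ge2$. For every random labelled tree over $S$ and every $\varepsilon>0$, some sampler satisfies*

$$d\le d_F\le\mathbb E\,d_{\mathcal T}+\varepsilon\quad\text{on }S\times S.$$

*In particular, with $C$ an absolute constant:*

1. *$d(z,z')=\inf_F d_F(z,z')$ for all $z,z'\in\mathcal Z$.*
2. *Some sampler has $\sum_{S\times S}d_F\le(2-2/B)\sum_{S\times S}d+\varepsilon$.*
3. *Some sampler has $d_F\le C\log B\cdot d+\varepsilon$ on $S\times S$.*

Thus one sampler can be nearly exact on any set of pairs that forms a forest. The next theorem goes beyond finite sets of starting states.

**Theorem 4.6.** *Let $\varepsilon>0$.*

*(a) Take any model, with or without atoms. Append a coordinate that is redrawn independently from $\mathcal N(0,1)$ at each step and ignored by $G$. For every random labelled tree over a finite $S$ and every Borel $p:\mathcal Z\to S$, some sampler of the extended model satisfies, for all $z,z'\in\mathcal Z$,*

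$$d(z,z')\le d_F\big((z,0),(z',0)\big)\le d(z,pz)+\mathbb E\,d_{\mathcal T}(pz,pz')+d(pz',z')+\varepsilon .$$

*(b) Let the model be atomless, with $G\le1$ and a stationary law $\mu$. Some sampler of the original model satisfies*

$$\frac1H\iint d_F\,d\mu\,d\mu\le\Big(\frac8H\iint d\,d\mu\,d\mu\Big)^{1/2}+\varepsilon .$$

In (a), a suitable one-point $S$ gives a factor 2 on average over independent pairs from any prescribed distribution, up to $\varepsilon$. An $\varepsilon$-net of $N$ points gives the bound $O(\log(N+1))(d+\varepsilon)$ for all pairs.

Finally, an agent that uses the reparametrization trick can keep its networks and only preprocess the tied noise.

**Theorem 4.7.** *Let $\mathcal Z=\mathbb R^n$, and let $P_z$ be the atomless law of $f(z,\zeta)$, with $f$ Borel and $\zeta\sim\mathcal N(0,I_k)$. In Theorems 4.3, 4.5 and 4.6(b) one may take*

$$F(z,\omega)=f\big(z,\Psi(z,\omega)\big),\qquad\omega\sim\mathcal N(0,I_{3k}),$$

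*where $\Psi$ is $C^\infty$ and $\Psi(z,\omega)\sim\mathcal N(0,I_k)$ for every $z$.*

## 5 Sampler Description

A continuous state has room for a message in details that hardly affect behaviour. The difficulty is that those details have a prescribed law, so the message must look like fresh noise. The next step has no key with which to decode it.

Two coin flips show the way out. Suppose two copies should use opposite coins at the second step. At the first step, store a shared fair bit $h$ in one copy and $h\oplus1$ in the other. At the second, each copy adds its stored bit to a fresh shared coin. Both stored bits are fair, and the coins are opposite although nothing was decoded.

For $T$ steps with $M$-sided coins, we replace the bit by an element of a group. Write $[M]=\{0,\dots,M-1\}$. Let $\Gamma$ be the finite group of bijections of $[M]^T$ whose first $t$ output letters depend only on the first $t$ input letters, for each $t$. These are the automorphisms of the $M$-ary tree of depth $T$, and they also act on shorter words. For $g\in\Gamma$ and $s\in[M]$, define $g_s\in\Gamma$ by

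$$g(sv)=g(s)\,g_s(v)\qquad(|v|\le T-1),$$

with $g_s$ leaving the $T$-th letter unchanged.

The sampler has three further components, built in Appendix A:

| Component | Property |
|---|---|
| Type $\alpha_T:\mathcal Z\to A_T$ | a finite summary of $T$ steps of behaviour |
| Quantile map $Q(z,u)$ | for uniform $u$, has the law of $\alpha_T$ under $P_z$ |
| Readout $\xi:\mathcal Z\to\Gamma$ | nearly uniform and independent of $\alpha_T$ under $P_z$, for most $z$ |

**Algorithm 1: one step $\Phi(z,g,\omega)$.** All randomness comes from the shared $\omega$.

1. Draw $s\in[M]$, $h\in\Gamma$ and $V\in[0,1)$, independently and uniformly.
2. Set $U=(g(s)+V)/M$ and form the request $R=(Q(z,U),\,g_sh)$.
3. By a maximal coupling, replace $R$ with a variable $\tilde R$ that has the law of $(\alpha_T,\xi)$ under $P_z$.
4. Output a sample of $P_z$ conditioned on $(\alpha_T,\xi)=\tilde R$.

The output has law exactly $P_z$ for every $z$ and $g$. Normally the sampler uses $g=\xi(z)$. At a starting state it uses a prescribed $g$, which encodes the whole coupling.

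## 6 Lower Bounds

Theorem 4.5 is optimal for every finite geometry.

**Theorem 6.1.** *Fix $c$ and a finite metric space $(S,\rho_0)$. Let $\kappa$ be the infimum of $\max_{z\ne z'}\mathbb E\,d_{\mathcal T}/\rho_0$ over random labelled trees with edge lengths given by $\rho_0$. Then*

$$\sup\ \inf_F\ \max_{z\ne z'\in S}\frac{d_F(z,z')}{d(z,z')}=\kappa,$$

*where the supremum is over atomless models, with any $G$ as in Section 4.1, in which $d=\rho_0$ on $S$. The factor $2-2/B$ and the order $\log B$ in Theorem 4.5 cannot be improved.*

With atoms, even a single pair can be out of reach.

**Theorem 6.2.** *For every $\varepsilon>0$ there is a finite model with $G\le1$ and states $z_0,z_1$ such that, for every $c$ and every sampler,*

$$d(z_0,z_1)\le\varepsilon\,c^4H,\qquad d_F(z_0,z_1)\ge(1-\varepsilon)\,c^4H .$$

By Theorem 4.6(a), appending a coordinate of pure noise closes this gap.

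## 7 Discussion

In continuous models, the gap between entangled and true bisimulation for a given pair comes entirely from the choice of reparametrization. Every sampler gives an upper bound with an unbiased estimator, so minimizing $d_F$ over samplers is a variational formulation of $d$. It has no relaxation gap for one pair and a gap of at most 2 for the average over a batch. Noise that is irrelevant to the task can be essential to this, since it serves as memory.

These are existence results. Our samplers depend on the model and are built from optimal couplings of a very large finite approximation. We do not claim that they can be found efficiently, or that the infimum is attained. The precision that a good sampler needs remains open, as does the necessity of the square root in Theorem 4.6(b).

## A Theorem Proofs

On standard Borel spaces, kernels admit Borel disintegrations and can be sampled by Borel functions of a uniform variable (Kallenberg, 2021). We use this throughout. In particular, it makes $\Phi$ Borel.

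### A.1 The construction

Fix $T\ge1$, $\eta>0$ and a Borel map $\alpha_0$ from $\mathcal Z$ to a finite ordered set $A_0$.

**Types.** Given $\alpha_j:\mathcal Z\to A_j$, let $D^j_z(a)=P_z(\alpha_j\le a)$. Round this distribution function up to multiples of $1/N_j$, where $N_j=\lceil|A_j|/\eta\rceil$, to obtain $\hat D^j_z$. Set

$$\alpha_{j+1}(z)=(\alpha_j(z),\hat D^j_z),$$

and order its finite range $A_{j+1}$ lexicographically. Write $a|_j$ for the $A_j$-component of a deeper type $a$. For $u\in[0,1)$ define

$$Q(z,u)=\min\{a:D^T_z(a)>u\},\qquad f_j\big((a,\hat D),u\big)=\min\{a':\hat D(a')>u\}.$$

Since $a\mapsto a|_j$ is monotone, $Q(z,u)|_j=\min\{a:D^j_z(a)>u\}$. This differs from $f_j(\alpha_{j+1}(z),u)$ only if $u\in[D^j_z(a),\hat D^j_z(a))$ for some $a$. So for uniform $U$, every $z$ and every $j<T$,

$$\Pr\big[Q(z,U)|_j\ne f_j(\alpha_{j+1}(z),U)\big]\le\eta.\tag{2}$$

Let $M$ be any multiple of $M_0=\prod_{j<T}N_j$. Then $f_j$ depends on $u$ only through the digit $\sigma=\lfloor Mu\rfloor$, and in fact only through $\lfloor M_0u\rfloor$. We write $f_j(a,\sigma)$. For $a\in A_T$, put $a_0=a$ and $a_t=f_{T-t}(a_{t-1},\sigma_t)$, and define

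$$\ell(a,\sigma_1\cdots\sigma_t)=a_t|_0 .$$

Consider any process $(X_t,U_t)$ in which $U_t$ is uniform given $X_{t-1}$, and let $\sigma_t=\lfloor MU_t\rfloor$. Suppose that $\alpha_T(X_t)=Q(X_{t-1},U_t)$ for all $1\le t\le T$, except with probability $\beta$. By (2) and induction, $\alpha_{T-t}(X_t)=a_t$ for $a=\alpha_T(X_0)$, except with probability $\beta+T\eta$. Hence

$$\Pr\big[\alpha_0(X_t)=\ell(\alpha_T(X_0),\sigma_1\cdots\sigma_t)\text{ for all }t\le T\big]\ge1-\beta-T\eta.\tag{3}$$

**Readout.** Let $\delta(z)$ be the total variation distance between the law of $(\alpha_T,\xi)$ under $P_z$ and the product of the law of $\alpha_T$ with the uniform law on $\Gamma$. The request in Algorithm 1 has this product law, because $g_sh$ is uniform given $(s,V)$. So step 3 alters the request with probability $\delta(z)$.

**Lemma A.1.** *If the model is atomless and $\nu$ is a finite measure, some Borel $\xi$ has $\int\delta\,d\nu\le\eta$.*

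**Proof.** Take an increasing sequence of finite Borel partitions that refine $\alpha_T$ and separate points. Let $m_n(z)=\sum_EP_z(E)^2$, summed over the cells of the $n$-th partition. This decreases to the $P_z\otimes P_z$-measure of the diagonal, which is zero.

Give $\xi$ an independent uniform value on each cell. Then $P_z(\alpha_T=a,\xi=g)$ has mean $P_z(\alpha_T=a)/|\Gamma|$ and variance at most $m_n(z)$. Thus $\mathbb E\,\delta(z)\le|A_T||\Gamma|\sqrt{m_n(z)}$. By dominated convergence, $\mathbb E\int\delta\,d\nu\to0$. ∎

**The masks cancel.** The *run from $(z,g)$* is the process

$$X_0=z,\qquad X_1=\Phi(z,g,\omega_1),\qquad X_{t+1}=\Phi(X_t,\xi(X_t),\omega_{t+1})\quad(t\ge1).$$

It is a Markov chain with kernel $P$. Put $\Delta(z)=\sum_{t<T}(P^t\delta)(z)$.

**Lemma A.2.** *There is a uniform word $w\in[M]^T$, determined by the noise alone, with the following property. For every $(z,g)$, except with probability $\Delta(z)+T\eta$, the run from $(z,g)$ satisfies*

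$$\alpha_0(X_t)=\ell\big(\alpha_T(z),g(w_1\cdots w_t)\big)\quad\text{for all }t\le T.$$

**Proof.** Let $(s_t,h_t)$ be the draws at step $t$. Define

$$g^0=g,\qquad\sigma_t=g^{t-1}(s_t),\qquad g^t=(g^{t-1})_{s_t}h_t .$$

Let $k^t$ and $w_t$ be the same two sequences started from the identity. Since $s_t$ is independent of the past, $w$ is uniform. We claim that

$$g\big(w_1\cdots w_t\,k^t(v)\big)=\sigma_1\cdots\sigma_t\,g^t(v)\qquad\text{for all }v\in[M]^{T-t}.$$

This is trivial for $t=0$. For the inductive step, substitute $v=s_{t+1}h_{t+1}(v')$. Then $k^t(v)=w_{t+1}k^{t+1}(v')$ and $g^t(v)=\sigma_{t+1}g^{t+1}(v')$, which gives the claim for $t+1$. At $t=T$ it reads $\sigma_1\cdots\sigma_T=g(w)$.

Except with probability $\Delta(z)$, no request is altered in the first $T$ steps. In that case, for $1\le t\le T$, we have $\xi(X_t)=g^t$, the digit of $U_t$ is $\sigma_t$, and $\alpha_T(X_t)=Q(X_{t-1},U_t)$. Each $U_t$ is uniform given the past, so (3) applies. ∎

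### A.2 Proof of Theorem 4.3

Take $\alpha_0=\alpha$. Given $\bar X$, draw variables $U^i_t$ independently and uniformly from the intervals

$$\{u:Q(\bar X^i_{t-1},u)=\alpha_T(\bar X^i_t)\}.$$

By causality, each $U^i_t$ is uniform given all states and all $U$'s up to time $t-1$. Let $b^i_t=\lfloor M_0U^i_t\rfloor$. By (3) with $\beta=0$, these digits determine all $\alpha(\bar X^i_t)$ through $\ell$, except with probability $BT\eta$.

Given any digit history, the law of $(b^1_t,\dots,b^B_t)$ has uniform marginals. On null histories, use the product law. Laws with uniform marginals form a rational polytope, so we may replace each of these finitely many laws by a rational one within $\eta$ in total variation. This changes the law of the digit process by at most $T\eta$.

Let $M$ be a common denominator that is divisible by $M_0$. Each rational law is the uniform distribution on a list of $M$ tuples, in which every digit occurs $M/M_0$ times in every coordinate. It is therefore the law of

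$$\big(\lfloor\tau_i(s)M_0/M\rfloor\big)_{i\le B},\qquad s\text{ uniform on }[M],$$

for some permutations $\tau_i$ of $[M]$. Choosing these permutations according to the digit history generated so far defines $g_1,\dots,g_B\in\Gamma$. For uniform $w$, the coarse digits of $g_1(w),\dots,g_B(w)$ have the law of the modified digit process.

Apply Lemma A.1 to $\nu=\sum_i\sum_{t<T}P^t(z_i,\cdot)$, so that $\sum_i\Delta(z_i)\le\eta$. Redefine $\xi(z_i)=g_i$. This leaves $\delta$ unchanged because there are no atoms. For $F(z,\omega)=\Phi(z,\xi(z),\omega)$, Lemma A.2 bounds the total variation distance in the theorem by $(2BT+T+1)\eta$. Take $\eta$ small. ∎

### A.3 Proofs of Theorems 4.5 and 4.6

Replace $\mathcal Y$ by the closure of $r(\mathcal Z)$, and rescale if necessary so that $\rho\le1$. Let $A_0$ be a finite $\eta$-net of $\mathcal Y$, and let $\alpha_0(z)$ be its first point within $\eta$ of $r(z)$. For uniform $w$, define a pseudometric on $\mathcal Z\times\Gamma$ by

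$$L\big((z,g),(z',g')\big)=\mathbb E\sum_{t=0}^Tc^t\rho\Big(\ell\big(\alpha_T(z),g(w_{\le t})\big),\ \ell\big(\alpha_T(z'),g'(w_{\le t})\big)\Big).$$

By Lemma A.2, the runs from $(z,g)$ and $(z',g')$ under the same noise satisfy

$$\mathbb E\sum_{t\ge0}c^tG(X_t,X'_t)\le L\big((z,g),(z',g')\big)+H\big(c^{T+1}+2(T+1)\eta+\Delta(z)+\Delta(z')\big).\tag{4}$$

Below we first take $T$ large, then $\eta$ small, and choose $\xi$ last.

**Lemma A.3.** *For all $z,z',g$ there is $g'$ with $L((z,g),(z',g'))\le d(z,z')+4\eta H^2$.*

**Proof.** Define $e_0=\rho$ on $A_0$ and

$$e_{j+1}(a,a')=\rho(a|_0,a'|_0)+c\min_\tau\frac1M\sum_\sigma e_j\big(f_j(a,\sigma),f_j(a',\tau\sigma)\big),$$

where $\tau$ ranges over permutations of $[M]$. Note that $e_j\le H$. Using a minimizer at each node of the tree gives $\theta\in\Gamma$ with

$$L((z,\mathrm{id}),(z',\theta))=e_T(\alpha_Tz,\alpha_Tz').$$

Since $g(w)$ is uniform, $L((z,g),(z',\theta g))$ has the same value.

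We show by induction that $e_j(\alpha_jz,\alpha_jz')\le d(z,z')+4\eta H^2$. The case $j=0$ is clear. By Birkhoff's theorem, the minimum above is the optimal transport cost between the laws of $f_j(a,\sigma)$ and $f_j(a',\sigma)$ for uniform $\sigma$. For $a=\alpha_{j+1}z$ and $a'=\alpha_{j+1}z'$, (2) puts these laws within $\eta$ of the laws of $\alpha_j$ under $P_z$ and $P_{z'}$. Therefore

$$e_{j+1}(a,a')\le G(z,z')+2\eta+c\big(\mathcal W_1(P_z,P_{z'};d)+4\eta H^2+2\eta H\big)\le d(z,z')+4\eta H^2,$$

using (1) and $1+cH=H$. ∎

**Proof of Theorem 4.5.** Root each tree in the support of $\mathcal T$ and give the root the identity. Moving outward, assign a group element to every vertex by applying Lemma A.3 along each edge. Let $g^{\mathcal T}_z$ be the element at the marked vertex of $z$. By the triangle inequality,

$$L\big((z,g^{\mathcal T}_z),(z',g^{\mathcal T}_{z'})\big)\le d_{\mathcal T}(z,z')+4\eta H^2|\mathcal T|.\tag{5}$$

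Choose $\xi$ by Lemma A.1 so that $\sum_{z\in S}\Delta(z)\le\eta$. The sampler draws $\mathcal T$ as additional shared noise. It applies $\Phi$ with $g=g^{\mathcal T}_z$ if $z\in S$, and with $g=\xi(z)$ otherwise. Almost surely no trajectory visits $S$ after time zero. So (4) and (5) give the main bound.

For item 1, use a single edge. For item 2, use the star with a uniform centre $o\in S$, for which $\sum_{S\times S}d_{\mathcal T}=2(B-1)\sum_zd(z,o)$.

For item 3, every $B$-point metric is dominated by a random tree metric with expected stretch $O(\log B)$ (Fakcharoenphol et al., 2004). The extra vertices can be removed at the cost of a factor 8 (Gupta, 2001). Shortening each remaining edge to its $d$-length gives a labelled tree. States at distance zero are merged first and then reattached by edges of length zero. ∎

**Proof of Theorem 4.6(a).** The appended coordinate $y$ affects neither the bisimulation metric nor the types. Let $\xi$ be a function of $y$ that is uniform on $\Gamma$ under $\mathcal N(0,1)$. Then $\delta=0$ everywhere.

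At a state $(z,0)$, the sampler draws $\mathcal T$ and uses the first $g$ that minimizes $L((pz,g^{\mathcal T}_{pz}),(z,g))$. This choice depends on $z$ only through $(pz,\alpha_Tz)$, so it is Borel. At other states the sampler uses $\xi$. Almost surely $y\neq0$ after time zero. Now combine Lemma A.3, (4), (5) and the triangle inequality. ∎

**Proof of Theorem 4.6(b).** Let $\bar d=\iint d\,d\mu\,d\mu$, and pick $o$ with $\int d(z,o)\,\mu(dz)\le\bar d$. Let $g(z)$ be the first minimizer of $L((o,\mathrm{id}),(z,g))$. Apply Lemma A.1 to $T\mu$, so that $\int\Delta\,d\mu\le\eta$.

The sampler tosses a shared coin. With probability $\lambda$ it *restarts*, using $g(z)$. Otherwise it uses $\xi(z)$. The times before the first restart contribute at most $1/\lambda-1$ in expectation.

At a restart at time $t$, both states have marginal law $\mu$. The cost from $t$ until the next restart is at most that of the runs which never restart again. By (4) and Lemma A.3, its expectation is at most $c^t(2\bar d+\varepsilon/H)$ for suitable $T$ and $\eta$. Summing over $t$,

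$$\iint d_F\,d\mu\,d\mu\le\frac1\lambda-1+2\lambda H\bar d+\varepsilon .$$

Take $\lambda=\min\{1,(2H\bar d)^{-1/2}\}$. The right side is then at most $\sqrt{8H\bar d}+\varepsilon$. ∎

### A.4 Proof of Theorem 4.7

We use a consequence of Lusin's theorem:

$(*)$ If $W_n\to W$ in probability and all these variables have the same law, then $\varphi(W_n)\to\varphi(W)$ in probability for every Borel $\varphi$ with values in a separable metric space.

Let $F$ be a sampler from one of the three theorems, with tolerance $\varepsilon/2$. Let $\nu_0$ be the uniform law on the starting states, or $\mu$ in Theorem 4.6(b). Put $\nu=\sum_{t\ge0}2^{-t-1}\nu_0P^t$, and let $\zeta_1,\zeta_2,\zeta_3$ be independent standard Gaussians in $\mathbb R^k$.

Sample $\zeta$ conditionally on $f(z,\zeta)$ being the output of $F$, and encode all the noise used in $\zeta_1$. This writes $F$ as $f(z,\Psi_0(z,\zeta_1))$, where $\Psi_0(z,\zeta_1)$ is standard Gaussian for every $z$.

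**Smoothing.** By separability of $L^2$ and inner regularity, there are disjoint compact sets $K_1,\dots,K_N$ with total $\nu$-mass at least $1-\eta$, and standard Gaussian vectors $\psi_i(\zeta_1)$, such that $\|\Psi_0(z,\cdot)-\psi_i\|_2\le\eta$ on $K_i$. Choose $\varphi_i\in C_c^\infty$ with $\|\varphi_i-\psi_i\|_2\le\eta$.

The vector $V_i=\varphi_i(\zeta_1)+\eta\zeta_2$ has a positive smooth density. Its law is within $\eta(1+\sqrt k)$ of $\mathcal N(0,I_k)$ in $\mathcal W_2$. The quadratic optimal map $J_i$ to $\mathcal N(0,I_k)$ moves $V_i$ by at most that amount in $L^2$. It is $C^\infty$, as is every such map between positive smooth densities on $\mathbb R^k$ (Cordero-Erausquin and Figalli, 2019).

Take smooth functions $\chi_i$ with disjoint compact supports, equal to $\pi/2$ on $K_i$, and set

$$\Psi(z,\zeta_1,\zeta_2,\zeta_3)=\sum_i\sin\chi_i(z)\,J_i(V_i)+\cos\Big(\sum_i\chi_i(z)\Big)\zeta_3 .$$

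This is smooth, and it is standard Gaussian for every $z$. Letting $\eta\to0$ gives maps $\Psi_n\to\Psi_0$ in probability when $z\sim\nu$. By $(*)$, the corresponding samplers $F_n$ converge to $F$ in the same sense.

**Trajectories.** Start from $\nu_0$ and suppose $X^n_t\to X_t$ in probability. The law of $(X^n_t,\omega_{t+1})$ does not depend on $n$, and it is absolutely continuous with respect to $\nu\otimes\mathcal N(0,I_{3k})$. So $F_n(X^n_t,\omega_{t+1})-F(X^n_t,\omega_{t+1})\to0$ in probability. By $(*)$, also $F(X^n_t,\omega_{t+1})\to X_{t+1}$. The trajectories therefore converge at every time. Applying $(*)$ to $\alpha$ and $r$, and then bounded convergence, finishes the proof. ∎

### A.5 Proof of Theorem 6.1

The upper bound is Theorem 4.5. For the lower bound, fix $0<K<\kappa$ and choose $\beta>0$ with $K<(1-\beta)\kappa$. Put $R=K\beta^{-1}\sum_{S\times S}\rho_0$.

Give the complete graph on $S$ the edge lengths $\rho_0$. Since free groups are residually finite, it has a finite connected covering graph $\mathcal Y$ in which every cycle is longer than $4R+\max\rho_0$. Let $\rho_1$ be the path metric of $\mathcal Y$. The projection to $S$ does not increase distances, and each edge lifts to a perfect matching of fibres. So the uniform laws on the fibres over $z$ and $z'$ are at $\mathcal W_1$-distance exactly $\rho_0(z,z')$.

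Let each $z\in S$ jump to a uniform point of its fibre and stay there. Let $r$ be the identity on $\mathcal Y$ and constant on $S$, and take $\rho=\rho_1/(cH)$. Append a white-noise coordinate to make the model atomless, identifying $S$ with $S\times\{0\}$. Then $d=\rho_0$ on $S$. Any sampler produces random points $y_z$ in the fibres, with

$$d_F(z,z')=\mathbb E\,\rho_1(y_z,y_{z'}).$$

Suppose $d_F\le K\rho_0$. By Markov's inequality, the points $y_z$ have diameter at most $R$ with probability at least $1-\beta$. On this event, the ball of radius $2R$ around one of them induces a tree that contains all shortest paths between them. Label this tree by the projection and mark the $y_z$. Conditioning on the event gives a random labelled tree with $\mathbb E\,d_{\mathcal T}\le K\rho_0/(1-\beta)$, contradicting the definition of $\kappa$.

There are $B$-point metrics for which every random dominating tree metric has expected stretch $\Omega(\log B)$ on some pair (Bartal, 1996). This shows that $\log B$ is optimal.

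For the average, run the same argument with $\rho_0=1$ on distinct points. In a labelled tree, at most $B-1$ pairs of marked vertices are at distance 1, as one sees by contracting the edges of length zero. All other pairs are at distance at least 2. So the average stretch is at least $2-2/B$. ∎

### A.6 Proof of Theorem 6.2

Choose $k\ge1$ with $(19/20)^k\le\varepsilon/2$, and put $p=\min(\varepsilon/k,1/40)$. Let $m$ be large and even, and let $q\in[m^2,2m^2]$ be a power of two. By the Gilbert–Varshamov bound, there is a subspace $\Lambda\subset\mathbb F_2^m$ of dimension $m/2$ whose nonzero vectors have weight at least $m/10$.

From $z_b$, where $b\in\{0,1\}$, the chain makes four moves.

1. Draw $x\in\mathbb F_2^m$ uniformly, and draw $e$ with independent Bernoulli$(p)$ coordinates. Move to $(b,x,e)$.
2. Draw $a\in\mathbb F_q$ uniformly and form the fingerprint $\phi=\big(a,\sum_{j=1}^{2m}(x,e)_ja^j\big)$. Move to $(\phi,\,x+be+\Lambda)$.
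3. Draw $y$ uniformly from that coset. Move to $(\phi,y)$.
4. Draw a list $I$ of $k$ independent uniform coordinates. Move to the absorbing state $(\phi,I,y_I)$.

Give the absorbing states distinct labels and all other states one further label, and let $\rho$ be the discrete metric. The cost of a coupling is then $c^4H$ times the probability of ending in different states.

**Upper bound on $d$.** Use the same $x,e,a,I$ in both copies, and set $y'=y+e$. This coupling is causal. The final states differ with probability at most $kp\le\varepsilon$.

**Lower bound on $d_F$.** Let $(x,e)$ be the draw of the copy started at $z_0$. If the other copy has a different draw, equal fingerprints require $a$ to be a root of a nonzero polynomial of degree at most $2m$. This has probability at most $2m/q$. It remains to treat equal draws with equal fingerprints.

Condition on the noise of move 3, which is independent of $(x,e)$. For each fixed $\phi$, the sampler then selects one representative $y_\phi$ of every coset. Their set $E_\phi$ has density $2^{-m/2}$. The point $y_\phi(x+\Lambda)$ is uniform on $E_\phi$ and independent of $e$.

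The small-set expansion theorem (O'Donnell, 2014, §9.5) states that a uniform point of a set of density $\beta$ stays in the set under Bernoulli$(p)$ noise with probability at most $\beta^{p/(1-p)}$. Summing over the $q^2$ values of $\phi$,

$$\Pr\big[y_\phi(x+e+\Lambda)=y_\phi(x+\Lambda)+e\text{ for some }\phi\big]\le q^2\,2^{-pm/2}.$$

Outside this event, $y'-y-e$ is a nonzero vector of $\Lambda$. By Hoeffding's inequality, $e$ has weight at most $m/20$ except with probability $\exp(-m/800)$. Then $y$ and $y'$ differ in at least $m/20$ coordinates, and $I$ misses all of them with probability at most $\varepsilon/2$.

The final states therefore agree with probability at most

$$2m/q+q^2\,2^{-pm/2}+\exp(-m/800)+\varepsilon/2,$$

which is less than $\varepsilon$ for large $m$. ∎
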